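# A complexity barrier for adaptive Barzilai and Borwein methods in smooth strongly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Many gradient methods choose their stepsize adaptively between the short and the long Barzilai and Borwein (BB) stepsizes. We show that no such choice improves on the worst-case order of the steepest descent method for smooth strongly convex functions. For every large condition number $\kappa$ we construct one function, in a dimension independent of $\kappa$, with the following property. From an open set of starting points and a prescribed first stepsize, every sequence of stepsizes in the BB interval needs $\Omega(\kappa\log(1/\varepsilon))$ iterations to reduce the gradient by the factor $\varepsilon$. All these steps satisfy the monotone Armijo condition with parameter $10^{-2}$, so the usual backtracking line searches, monotone or not, never intervene. The bound persists, with other constants, when the lower end of the interval is multiplied by any fixed positive number less than one. It fails when the lower end is removed: given the smoothness and strong convexity constants, a monotone gradient method that never exceeds the long BB stepsize needs only $O(\kappa^{0.971}\log(1/\varepsilon))$ iterations.

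**Keywords** Barzilai and Borwein (BB) method · Adaptive stepsize · Lower complexity bound · Nonmonotone line search · Strongly convex minimization

## 1 Introduction

The Barzilai and Borwein (BB) method [1] moves along the negative gradient with one of two stepsizes, a long one and a short one, computed from the last two iterates. On strictly convex quadratics it converges in every dimension [2], at an R-linear rate [3]. Raydan [4] extended it to general functions by means of the nonmonotone line search of [5].

Much of the later work looks for a better stepsize between the two. Zhou et al. [6] switch from one to the other, Dai et al. [7] take their geometric mean, and Dai et al. [8] study all their convex combinations. The new adaptive BB (NABB) method of Liu, Liu and Dong [9] derives a stepsize from a Broyden class update with parameter $t$, truncates it to the BB interval, and applies the Zhang–Hager line search [10]. That paper closes by asking for the best choice of $t$, and suggests that a dynamic choice should perform better.

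The limits of fixed rules are now better understood. Yang and Yuan [11] showed that the worst-case asymptotic factor of the BB method on quadratics is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number. Li et al. [12] found open sets of quadratics on which the long BB method is not superlinearly convergent. Burdakov et al. [13] gave a strongly convex function of one variable on which the BB method cycles, although a line search breaks that cycle. None of these results bounds what an arbitrary adaptive rule can achieve with a line search.

There is room for such a rule to do well. Altschuler and Parrilo [14] proved that the predetermined silver stepsizes solve every smooth strongly convex problem in $O(\kappa^{0.787}\log(1/\varepsilon))$ iterations. One may therefore hope that some choice in the BB interval also beats the order $\kappa\log(1/\varepsilon)$ of steepest descent.

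In this paper we show that none does. For each large $\kappa$, a single function of fixed dimension slows down all choices at once, from an open set of starting points and a prescribed first stepsize. This includes randomized choices and choices made with full knowledge of the function. The result covers the NABB method with any dynamic $t$, provided that the Armijo parameter is at most $10^{-2}$ and the safeguards are wide, as they are in [9]. We also locate the cause. The barrier remains if the stepsize is only required to exceed a fixed fraction of the short BB stepsize, and it disappears if no lower bound is imposed.

Section 2 contains some preliminaries. In Sect. 3 we construct the function. In Sect. 4 we prove the lower bound and apply it to the NABB method. In Sect. 5 we give an accelerated method without the lower truncation. Conclusions and discussion are in the last section.

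## 2 Preliminaries

Consider the problem
$$\min_{x\in R^n} f(x),\qquad f\in\mathcal F_{\mu,L},$$
where $\mathcal F_{\mu,L}$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and let $\kappa=L/\mu$.

*Notation.* We write $g(x)=\nabla f(x)$, $f_k=f(x_k)$, $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm.

Every convex $f$ with $L$-Lipschitz gradient satisfies [15, Theorem 2.1.5]
$$f(x)\ge f(x')+g(x')^T(x-x')+\frac1{2L}\|g(x)-g(x')\|^2. \tag{2.1}$$

For the gradient method $x_{k+1}=x_k-\alpha_kg_k$, put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The two BB stepsizes are
$$\alpha_{k+1}^{BB_1}=\frac{\|s_k\|^2}{s_k^Ty_k}=\alpha_k\frac{\|g_k\|^2}{g_k^T(g_k-g_{k+1})},\qquad 
\alpha_{k+1}^{BB_2}=\frac{s_k^Ty_k}{\|y_k\|^2}=\alpha_k\frac{g_k^T(g_k-g_{k+1})}{\|g_k-g_{k+1}\|^2}. \tag{2.2}$$
For $f\in\mathcal F_{\mu,L}$ we have $1/L\le\alpha_k^{BB_2}\le\alpha_k^{BB_1}\le1/\mu$.

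The NABB method [9] forms the Broyden class update $B_k(t)$ of the matrix $I/\alpha_k^{BB_1}$ and projects $\|g_k\|^2/g_k^TB_k(t)g_k$ onto $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$. The result is then projected onto a safeguard interval $[\lambda_{\min},\lambda_{\max}]$. This trial stepsize $\alpha$ is accepted if
$$f(x_k-\alpha g_k)\le C_k-\sigma\alpha\|g_k\|^2, \tag{2.3}$$
and is reduced otherwise. The reference value $C_k$ is the Zhang–Hager average with parameters $\eta_k\in[0,1]$, and $C_k\ge f_k$ [10, Lemma 1.1]. With $C_k=f_k$, condition (2.3) is the monotone Armijo condition.

**Definition 2.1** Let $0<c\le1$. A gradient iteration is *$c$-admissible* if, for every $k\ge1$,
$$\alpha_k=\min\{\max\{\widetilde\alpha_k,\lambda_{\min}\},\lambda_{\max}\}\quad\text{for some}\quad \widetilde\alpha_k\in\left[c\,\alpha_k^{BB_2},\ \alpha_k^{BB_1}\right].$$
The values $\lambda_{\min}=0$ and $\lambda_{\max}=\infty$ are allowed.

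Nothing is assumed about how $\widetilde\alpha_k$ is chosen. Our question is whether the best admissible iteration can be faster than steepest descent by more than a constant factor on the whole class $\mathcal F_{\mu,L}$.

## 3 Derivation of the worst-case function and its properties

We first describe the idea. The function is a long valley whose cross-section is a smoothed maximum of many nearly affine pieces. Each step leaves one piece and lands on the next. Consecutive gradients make an obtuse angle, so both BB stepsizes shrink. Eventually a step is too short to leave its piece. It then measures a weak curvature, both BB stepsizes become large, and the process starts again.

Maxima of affine functions are classical in lower bounds [16], and a short step followed by an overshoot also drives the cycle in [13]. Here the pattern must survive every admissible choice, and $f$ must decrease at every step.

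Fix $c\in(0,1]$ and set
$$p=\frac c8,\quad q=\frac c{10},\quad \lambda_0=2\Big(1-\frac c{50}\Big)^{m-2},\quad \tau=\frac{10\lambda_0}c,\quad d=\frac{90\tau}{c^2},$$
where the integer $m\ge4$ is so large that
$$md\le10^{-4}c^2. \tag{3.1}$$
Then $\lambda_0<\tau<10^{-6}c^4$. For $c=1$ we take $m=1200$, which gives $\lambda_0>10^{-11}$.

Let $\gamma\in(0,1/4)$ be a small number, to be fixed in Lemma 4.1. Put $\omega=1-c\gamma/10$, choose an integer $J\ge4$ with
$$2(m+1)\,\omega^{J-3}/(1-\omega)\le\gamma, \tag{3.2}$$
and let $n=J(m+1)+1$.

We need vectors $e_{j,i}\in R^{n-1}$, where $1\le i\le m$ and the group index $j$ is taken modulo $J$. Their nonzero inner products are
$$\begin{aligned}
&\|e_{j,i}\|^2=1\quad(i<m), &&\|e_{j,m}\|^2=3/16,\\
&e_{j,i}^Te_{j,i+1}=-p\quad(i\le m-2), &&e_{j,m}^Te_{j+1,1}=-q/2,\\
&e_{j,m}^Te_{j+1,i}=-\tau\quad(i\ge2), &&e_{j,i}^Te_{j+1,1}=d\quad(i<m).
\end{aligned} \tag{3.3}$$
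By (3.1) this Gram matrix is strictly diagonally dominant and has norm at most 2, so such vectors exist. Let $z_j$, with $j$ modulo $J$, be orthonormal vectors orthogonal to all of them.

Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\frac14+4\min\{\max\{s,-\tau\},\tau\}$. The *pieces* are the convex 1-Lipschitz functions
$$P_{j,i}(u)=e_{j,i}^Tu\quad(i<m),\qquad P_{j,m}(u)=e_{j,m}^Tu+\psi(z_j^Tu).$$

Let $\phi_0$ be the convolution of $\max_{j,i}P_{j,i}$ with a smooth radial probability density supported in the ball of radius $\gamma$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on the unit ball and to 0 outside the ball of radius 2. Put $\phi(u)=\chi(u/R)\phi_0(u)$. Since $\phi_0$ is convex and Lipschitz, the product rule gives $\nabla^2\phi\succeq-(C/R)I$ for $R\ge1$, with $C$ independent of $R$. We fix $R\ge1/\gamma$ so large that $\nabla^2\phi\succeq-(\gamma/2)I$.

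We call $P_{j,i}$ *active* at $u$ if $\|u\|<R$ and $P_{j,i}(u)$ exceeds every other piece by more than $2\gamma$. For $i=m$ we also require $|z_j^Tu|<\tau-\gamma$. An active piece is the maximum, and is affine or quadratic, on a ball of radius slightly larger than $\gamma$ around $u$. Hence $\nabla\phi(u)=\nabla P_{j,i}(u)$.

Finally, write $x=(v,w)\in R^{n-1}\times R$ and $r=2\mu w/\sqrt q$, and define
$$f(x)=\frac\gamma2\|v\|^2+\mu w^2+F(v,r),\qquad 
F(v,r)=\begin{cases}r^2\phi(v/r),&r>0,\\0,&r\le0.\end{cases} \tag{3.4}$$
For $w>0$ we always write $u=v/r$.

**Lemma 3.1** *There are $L$ and $\mu_0\in(0,\gamma/6]$, depending only on $c$ and $\gamma$, such that the following holds for $0<\mu\le\mu_0$. The function $f$ belongs to $\mathcal F_{\mu,L}$, its minimizer is $0$, and for $w>0$*
$$g(x)=r\left(\gamma u+\nabla\phi(u),\ \sqrt q\,(1+\epsilon(u))\right),\qquad|\epsilon(u)|\le\gamma/2. \tag{3.5}$$

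*Proof* The function $F$ is positively homogeneous of degree two. It is smooth away from the origin, because $\phi$ has compact support. So $F$ is continuously differentiable, and $\|\nabla^2F\|\le M$ away from the origin for some $M$ independent of $\mu$.

Let $\beta=2\mu/\sqrt q$, and take $\mu_0$ so small that $\beta\le1$. Then $\nabla^2f\preceq(M+1)I$, and we put $L=M+1$. Since $\nabla^2_{vv}F\succeq-(\gamma/2)I$, the quadratic form of $\nabla^2f$ in a direction $(v',w')$ is at least
$$\frac\gamma2\|v'\|^2-2M\beta\|v'\||w'|+(2\mu-M\beta^2)w'^2\ \ge\ \frac\gamma4\|v'\|^2+\Big(2\mu-M\beta^2-\frac{4M^2\beta^2}\gamma\Big)w'^2 .$$
As $\beta^2=4\mu^2/q$, this is at least $\mu(\|v'\|^2+w'^2)$ for small $\mu$. Thus $f\in\mathcal F_{\mu,L}$, and $g(0)=0$ by homogeneity.

Differentiation gives (3.5) with $\epsilon(u)=(2\mu/q)(2\phi(u)-u^T\nabla\phi(u))$, which tends to zero uniformly with $\mu$. The proof is completed. □

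Suppose that a piece $P$ is active, and take a gradient step with stepsize $\alpha\le2$. By (3.5), the new point satisfies
$$w^+=(1-\alpha\mu')w,\qquad u^+=\pi u-\widehat\alpha\,\nabla P(u), \tag{3.6}$$
where $\mu'=2\mu(1+\epsilon(u))\in[\mu,3\mu]$ and
$$\widehat\alpha=\frac{\alpha}{1-\alpha\mu'},\qquad \pi=\frac{1-\alpha\gamma}{1-\alpha\mu'}\in\Big[1-\alpha\gamma,\ 1-\frac{\alpha\gamma}2\Big].$$

We keep track of the iterates through a representation
$$u=u^\circ-\sum_{l\in Z}\Big(\sum_{i=1}^m\xi_{l,i}e_{l,i}+\zeta_lz_l\Big),\qquad\|u^\circ\|<\gamma,\quad\xi_{l,i}\ge0,\quad0\le\zeta_l\le\xi_{l,m}. \tag{3.7}$$
The vectors are periodic in $l$, but the weights are not. By (3.6), a step on $P_{j,i}$ multiplies $u^\circ$ and all the weights by $\pi$, and then adds $\widehat\alpha$ to $\xi_{j,i}$. If $i=m$, it also adds $\widehat\alpha\psi'(z_j^Tu)\in(0,\widehat\alpha)$ to $\zeta_j$.

Define
$$\begin{aligned}
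T_{l,1}&=-\xi_{l,1}+p\xi_{l,2}+\tfrac q2\xi_{l-1,m}-d\sum_{h<m}\xi_{l-1,h}-d\xi_{l+1,1},\\
T_{l,i}&=-\xi_{l,i}+p\xi_{l,i-1}+p\xi_{l,i+1}+\tau\xi_{l-1,m}-d\xi_{l+1,1}\qquad(1<i<m),\\
T_{l,m}&=-\tfrac3{16}\xi_{l,m}+\tau\xi_{l-1,m}+\tfrac q2\xi_{l+1,1}+\tau\sum_{h>1}\xi_{l+1,h},
\end{aligned} \tag{3.8}$$
where the term $p\xi_{l,i+1}$ is omitted for $i=m-1$. From now on the constants in $O(\cdot)$ depend only on $c$, until the end of Sect. 4.

**Lemma 3.2** *Suppose that the weights in (3.7) vanish for $l>j$, that $\xi_{j,i}\le2$, and that $\xi_{l,i}\le2\omega^{j-1-l}$ for $l<j$. Then $\|u\|=O(\gamma^{-1/2})$, and for $j+2-J\le l\le j+1$*
$$|e_{l,i}^Tu-T_{l,i}|\le2\gamma,\qquad|z_l^Tu+\zeta_l|\le2\gamma.$$

*Proof* By (3.2), the weights with group index at most $j+2-J$ have sum at most $\gamma$. The remaining nonzero weights belong to distinct vectors, and their squares have sum $O(1/(1-\omega^2))=O(1/\gamma)$. The Gram matrix has norm at most 2, so $\|u\|=O(\gamma^{-1/2})$.

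By (3.3), the groups $l-1$, $l$ and $l+1$ contribute exactly $T_{l,i}$ to $e_{l,i}^Tu$. Any other contributing group has index at least $l+J-1>j$, or at most $l-J+1\le j+2-J$. Together with $u^\circ$, these contribute at most $2\gamma$. The same argument applies to $z_l^Tu$. The proof is completed. □

The range of $l$ in Lemma 3.2 covers every piece. Up to $O(\gamma)$, the value of $P_{l,i}$ is $T_{l,i}$ for $i<m$, and the value of $P_{l,m}$ is $T_{l,m}+\psi(-\zeta_l)\le T_{l,m}$. For small $\gamma$ we also have $\|u\|<R$. If $P$ is active, then (3.5) gives
$$g(x)/r=\left(\nabla P(u),\sqrt q\right)+O(\sqrt\gamma). \tag{3.9}$$

## 4 The lower bound and the NABB method with Zhang–Hager line search

We follow the iteration through sweeps of $m+1$ steps. Say that $(x_k,\alpha_k)$ is *ready for sweep $j$* if $w_k>0$ and $u_k$ has a representation (3.7) with the following properties, where $b=\xi_{j-1,m}$.

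- **R1.** The weights vanish for $l\ge j$, we have $\xi_{l,i}\le2\omega^{j-1-l}$ for $l<j$, and $c/5\le b\le3/2$.
- **R2.** $T_{l,i}\le0$ for $l\le j-2$ and all $i$, and $T_{j-1,i}\le2\tau$ for $i<m$.
- **R3.** $cb/6\le\alpha_k\le6b/5$.

**Lemma 4.1** *There is $\gamma$, depending only on $c$, with the following property. Let $\mu\le\mu_0$, $\lambda_{\min}\le\lambda_0$ and $\lambda_{\max}\ge2$. If $(x_k,\alpha_k)$ is ready for sweep $j$ in a $c$-admissible iteration, then $(x_{k+m+1},\alpha_{k+m+1})$ is ready for sweep $j+1$. Each of the $m+1$ steps in between starts at an active piece and satisfies*
$$\alpha\le2,\qquad \frac r3\le\|g\|\le\frac{4r}3,\qquad f(x-\alpha g)<f(x)-\frac c{100}\alpha\|g\|^2 .$$

*Proof* Write $a_1,\dots,a_{m+1}$ for the stepsizes of the sweep. We show successively that step $i$ is taken on $P_{j,\min\{i,m\}}$, and that $(c/3)^mc^2/30\le a_i\le2$.

A dotted relation, such as $\doteq$ or $\mathrel{\dot\le}$, is one that holds up to an additive error $O(\sqrt\gamma)$. Within one sweep, the factors $\pi$, $\widehat\alpha/\alpha$ and $w^+/w$ are $1+O(\gamma)$. Hence $\xi_{j-1,m}\doteq b$, and $\xi_{j,i}$ equals, up to $O(\gamma)$, the sum of the stepsizes used so far on $P_{j,i}$. Lemma 3.2 applies throughout.

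Each comparison below has a positive margin that depends only on $c$, and we choose $\gamma$ so small that the errors are less than these margins. Errors do not pass from one sweep to the next, because R1–R3 are recovered exactly.

*(a) The pieces outside group $j$.* For $l\le j-2$, the numbers $T_{l,i}$ are only multiplied by positive factors during the sweep, so they remain nonpositive. By (3.8), (3.1) and R1–R3,
$$T_{j-1,m}\mathrel{\dot\le}-\tfrac3{16}b+\tfrac35qb+2m\tau<-\frac c{50},$$
$$T_{j-1,i}\le2\tau-d\xi_{j,1}\quad(i<m),\qquad T_{j+1,i}\le\tfrac q2\xi_{j,m}\quad(i\le m).$$
We have $da_1\ge dc^2/30=3\tau$. So after the first step all the numbers $T_{j-1,i}$ are negative, and every piece outside group $j$ has value $\mathrel{\dot\le}\frac q2\xi_{j,m}$.

*(b) The first step.* At $x_k$ we have $T_{j,1}\ge qb/2-2md$, while every other piece has value $\mathrel{\dot\le}2\tau$. So $P_{j,1}$ is active. This conclusion uses only R1 and R2.

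Put $\theta=c/28$. After a partial step of size $\theta a_1$, the lead of $P_{j,1}$ over the other pieces is
$$\mathrel{\dot\ge}\ \frac{qb}2-(1+p)\theta a_1-2md-2\tau\ \ge\ \frac{cb}{560}-3md\ >\ 5\cdot10^{-5}c^2 .$$
So $P_{j,1}$ is still active there.

*(c) Steps $2,\dots,m-1$.* We claim that, for $2\le i\le m-1$, step $i$ is taken on $P_{j,i}$ and
$$\frac c2a_{i-1}\mathrel{\dot\le}a_i\le\max\Big\{\lambda_{\min},\Big(1-\frac c{50}\Big)a_{i-1}\Big\}\le a_{i-1}. \tag{4.1}$$

As long as this holds, a piece $P_{j,h}$ with $h<m$ on which a full step has been taken satisfies
$$T_{j,h}\mathrel{\dot\le}\tau b-a_h/2. \tag{4.2}$$
Indeed, in (3.8) the next piece contributes at most $pa_h\le a_h/8$. The preceding piece contributes $pa_{h-1}\mathrel{\dot\le}a_h/4$ if $h>1$, and $qb/2\le0.3a_1$ if $h=1$.

Suppose that steps $1,\dots,i-1$ have been taken as claimed. Then $T_{j,i}\doteq\tau b+pa_{i-1}$, and $T_{j,h}\doteq\tau b$ for $h>i$. By (4.2) and (a), the piece $P_{j,i}$ is active. From (2.2), (3.3) and (3.9), the BB stepsizes at this point satisfy
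$$\frac{\alpha^{BB_2}}{a_{i-1}}\doteq\frac{1+p}{2+2p}=\frac12,\qquad\frac{\alpha^{BB_1}}{a_{i-1}}\doteq\frac{1+q}{1+p}\le1-\frac c{45}.$$
Since $a_{i-1}\ge\lambda_{\min}$, this proves (4.1).

After a partial step of size $\theta a_i$, the piece $P_{j,i}$ is still active, because $pa_{i-1}-(1+p)\theta a_i\ge(p-(1+p)\theta)a_i>0$. Finally, (4.1) gives $a_{m-1}\le\lambda_0=c\tau/10$.

*(d) Step $m$.* After step $m-1$ we have $T_{j,m}\doteq\tau b$ and $\zeta_j=0$. By (4.2) and (a), the piece $P_{j,m}$ is active. Its gradient is $\doteq e_{j,m}+z_j/4$, which has squared norm $1/4$ and is orthogonal to $e_{j,m-1}$. The two ratios computed in (c) are now $4/5$ and $1+q$. Therefore
$$0.8\,ca_{m-1}\mathrel{\dot\le}a_m\mathrel{\dot\le}1.1\,a_{m-1}\le0.11\,c\tau .$$

After this step, $\zeta_j\doteq a_m/4<\tau/2$, and the value of $P_{j,m}$ is $\mathrel{\dot\ge}\tau b-a_m/4$. By (4.2), its lead within group $j$ is $\mathrel{\dot\ge}a_{m-1}/5$. By (a), its lead over the other groups is $\mathrel{\dot\ge}\tau b-0.3a_m\mathrel{\dot\ge}c\tau/7$. So $P_{j,m}$ remains active, and its gradient is now $\doteq e_{j,m}+(\frac14-a_m)z_j$.

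*(e) Step $m+1$.* The change of $g/r$ in step $m$ is $\doteq(-a_mz_j,0)$. By (2.2), the new BB stepsizes are $\alpha^{BB_2}\doteq1/4$ and $\alpha^{BB_1}\doteq1+4q$. Hence
$$c/4\mathrel{\dot\le}a_{m+1}\mathrel{\dot\le}1.4 .$$

At the end of the sweep, $b^+=\xi_{j,m}\doteq a_m+a_{m+1}$ lies in $[c/5,3/2]$, and all the weights of group $j$ are less than 2. The last step alone multiplies the older weights by at most $1-c\gamma/10=\omega$. This gives R1 for $j+1$. Condition R2 follows from (a) and (4.2), since $\tau b\le1.5\tau$.

By (b), the piece $P_{j+1,1}$ is active at the new point. Put $A=\frac3{16}+(\frac14-a_m)^2\in[0.249,0.25]$. Then
$$\frac{\alpha^{BB_2}}{a_{m+1}}\doteq\frac{A+q/2}{1+A+q}>0.19,\qquad\frac{\alpha^{BB_1}}{a_{m+1}}\doteq\frac{A+q}{A+q/2}<1.17 .$$
Since $a_{m+1}\mathrel{\dot\le}b^+\mathrel{\dot\le}1.001a_{m+1}$, condition R3 follows.

*(f) Sufficient decrease.* In every step, $0.249\mathrel{\dot\le}\|g\|^2/r^2\mathrel{\dot\le}1+q$. Let $g^+$ be the gradient at the end of step $i$, and $\widetilde g$ the gradient after the partial step $\theta a_i$. By convexity,
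$$f(x)-f(x-a_ig)\ge a_i\left(\theta\,g^T\widetilde g+(1-\theta)\,g^Tg^+\right)\ge a_i\,g^Tg^+ .$$
For $i\ge m-1$ we have $g^Tg^+/r^2\mathrel{\dot\ge}q/2=c/20$, which suffices. For $i\le m-2$, parts (b) and (c) show that
$$\frac{\theta\,g^T\widetilde g+(1-\theta)\,g^Tg^+}{r^2}\doteq\theta(1+p)+q-p\ge\frac{3c}{280}(1+p)>\frac c{100}(1+q).$$
The proof is completed. □

We can now prove the main result.

**Theorem 4.1** *For every $c\in(0,1]$ there are positive constants $n$, $L$, $K$, $\kappa_0$ and $\lambda_0$ with the following property. For every $\kappa\ge\kappa_0$ there are a function $f\in\mathcal F_{L/\kappa,L}$ on $R^n$, with minimum $f(0)=0$, and a nonempty open cone $\Omega$ such that, whenever*
$$x_0\in\Omega,\qquad\alpha_0\in[1/2,1],\qquad\lambda_{\min}\le\lambda_0,\qquad\lambda_{\max}\ge2,$$
*every $c$-admissible iteration satisfies, for all $k\ge0$,*
$$f_{k+1}<f_k-\frac c{100}\alpha_k\|g_k\|^2, \tag{4.3}$$
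$$f_k\ge\frac14\Big(1-\frac K\kappa\Big)^{2k}f_0,\qquad\|g_k\|\ge\frac14\Big(1-\frac K\kappa\Big)^k\|g_0\|. \tag{4.4}$$

*Proof* Take $\gamma$ from Lemma 4.1 and $f$ from (3.4), with $\mu=L/\kappa$. Let
$$\bar u=-\sum_{l\le0}\omega^{-l}\sum_{i=1}^me_{l,i},\qquad\Omega=\{(v,w):\ w>0,\ \|v/r-\bar u\|<\gamma\}.$$
For $x_0\in\Omega$ we use the representation (3.7) with $\zeta_l=0$ and $\xi_{l,i}=\omega^{-l}$ for $l\le0$. Then $b=1$. For $l\le0$, formula (3.8) gives
$$T_{l,i}\le(-1+2p+\tau)\,\omega^{-l}<0\quad(i<m),\qquad T_{l,m}\le\Big(-\frac3{16}+\tau+\frac{q/2+m\tau}\omega\Big)\omega^{-l}<0 .$$
So $(x_0,\alpha_0)$ is ready for sweep 1, and Lemma 4.1 applies to all sweeps by induction. This proves (4.3).

By (3.6) and $\alpha_k\le2$, we have $w_k\ge(1-6\mu)^kw_0$. Put $K=6L$. The bound on $\|g_k\|$ follows from $r_k/3\le\|g_k\|\le4r_k/3$. Strong convexity gives $f_k\ge\mu w_k^2/2$. Also
$$f_0=\mu w_0^2+\frac{4\mu^2w_0^2}q\Big(\frac\gamma2\|u_0\|^2+\phi(u_0)\Big)\le2\mu w_0^2$$
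when $\kappa_0$ is large, since $u_0$ is bounded independently of $\mu$. This proves (4.4). The proof is completed. □

We may assume that $\kappa_0\ge2K$. The next theorem answers the question of [9] about the Broyden parameter, as far as the worst-case order of complexity is concerned.

**Theorem 4.2** *Let $f$, $K$ and $\kappa\ge\kappa_0$ be as in Theorem 4.1 with $c=1$. Consider the NABB method with*
$$\sigma\le10^{-2},\qquad\lambda_{\min}\le10^{-11},\qquad\lambda_{\max}\ge2,$$
*and first trial stepsize $1/\|g_0\|_\infty$. There is a nonempty open set of starting points from which, for every choice of the Broyden parameters $t_k$ and of $\eta_k\in[0,1]$, the method never backtracks and needs at least*
$$\frac\kappa{2K}\ln\frac1{4\varepsilon}$$
*iterations to reach $\|g_k\|\le\varepsilon\|g_0\|$. The same holds for any other rule with trial stepsizes in $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$, and for any reference values $C_k\ge f_k$ in (2.3).*

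*Proof* Since $g$ is positively homogeneous of degree one, the set $\{x\in\Omega:1<\|g(x)\|_\infty<2\}$ is open and nonempty. On it the first trial stepsize lies in $[1/2,1]$. Strong convexity gives $s_k^Ty_k>0$, so the rule of [9] for negative curvature is never used.

If all earlier trials were accepted, then the current trial continues a 1-admissible iteration. It satisfies (4.3), hence (2.3), and is accepted too. So (4.4) holds, and $1-K/\kappa\ge e^{-2K/\kappa}$ gives the bound. The proof is completed. □

**Remark 4.1** The experiments in [9] use $\sigma=10^{-4}$, $\lambda_{\min}=10^{-30}$, $\lambda_{\max}=10^{30}$ and this first stepsize, so they meet the hypotheses. The theorem also applies to the two BB methods and to the stepsizes of [6–8] described in Sect. 1, under the same line search.

**Remark 4.2** The order in Theorem 4.2 is sharp. Let $\eta_k=0$ and $\lambda_{\max}\ge1/L$. Trial stepsizes up to $1/L$ are accepted, and the backtracking of [9] reduces a stepsize by a factor of at most ten. So $\alpha_k\ge1/(10L)$ for $k\ge1$, and $f_k-\min f$ contracts by the factor $1-\sigma/(5\kappa)$ for every choice in the BB interval. Thus, with a monotone line search, the best and the worst rule have the same order of complexity.

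**Remark 4.3** The function $f$ is $C^\infty$ except at its minimizer. Fix $x_0$ and a number of iterations. The admissible choices then form a compact set, and (4.3) is strict. Hence convolution with a narrow mollifier gives a $C^\infty$ function in $\mathcal F_{\mu,L}$ for which (4.3) and (4.4) hold over those iterations, with $1/4$ replaced by $1/5$ and values measured from the minimum.

## 5 A gradient method without the lower truncation

Theorem 4.1 holds for every $c>0$. In this section we show that it has no analogue for $c=0$, even among monotone methods.

Let $\rho=1+\sqrt2$ and $\vartheta=\log_\rho2=0.7864\ldots$. Define lists of stepsizes by
$$S_0=(1),\qquad S_{i+1}=(S_i,\ \rho^{i-1},\ S_i).$$
The list $S_i$ has $2^{i+1}-1$ entries, and their sum is $\rho^i$. This is a version of the silver recursion of [14].

The method below runs such a list for as long as the gradient changes little. In that regime the long BB stepsize is large enough to permit every step. We then show that an interruption is itself a source of progress.

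**Gradient method without lower truncation**

**Step 0** Given $x_0$, $L$ and $\mu$, set $j=\lfloor(\log_\rho\kappa)/(8-\vartheta)\rfloor$, $H=\rho^j$ and $N=\lceil300H^3\rceil$.

**Step 1** Let $x$ be the current iterate. If $g(x)=0$, stop.

**Step 2** Try the stepsizes of $S_j$, divided by $L$, in order. Accept a trial point $x'$ if
$$\|g(x')-g(x)\|\le\|g(x)\|/(4H). \tag{5.1}$$
At the first failure, discard the trial point and go to Step 3. If all the trials are accepted, go to Step 1.

**Step 3** Take $N$ steps with stepsize $1/L$, and go to Step 1.

In the analysis we scale $f$ so that $L=1$. The first lemma is a form of the known concatenation argument for silver stepsizes [17,18]. We include a proof for completeness.

**Lemma 5.1** *Let a list of stepsizes with sum $H$ lead from $x$ to $x'$. If the list is some $S_i$, or consists of unit stepsizes, then for every $z$*
$$\|x'-z\|^2+2H\left(f(x')-f(z)\right)+H^2\|g(x')\|^2\le\|x-z\|^2. \tag{5.2}$$

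*Proof* By convexity, a step of any size $h$ satisfies
$$\|x-hg(x)-z\|^2+2h\left(f(x)-f(z)\right)-h^2\|g(x)\|^2\le\|x-z\|^2. \tag{5.3}$$

For a unit step, (2.1) gives $f_k-f_{k+1}\ge\frac12(\|g_k\|^2+\|g_{k+1}\|^2)$ and $\|g_{k+1}\|\le\|g_k\|$. With (5.3), this proves (5.2) for one unit step. For $N$ unit steps, add these inequalities and use $f_k-f_N\ge(N-k)\|g_N\|^2$ and $\sum_{k=1}^N(2(N-k)+1)=N^2$.

Now assume (5.2) for $S_i$, and put $H=\rho^i$ and $h=H/\rho$. Let the two copies of $S_i$ in $S_{i+1}$ end at $x_1$ and $x_2$. Put $v=x_1-hg_1-x_2$ and $E=f_1-f_2$. Applying (5.2) to the second copy with $z=x_2$ and with $z=x_1$ gives
$$H^2\|g_2\|^2\le\|v\|^2,\qquad2HE\ge\|v\|^2+2hg_1^Tv+H^2\|g_2\|^2 .$$
Convexity gives $g_1^Tv\ge E-h\|g_1\|^2$. Hence
$$(H-h)E\ge H^2\|g_2\|^2-h^2\|g_1\|^2. \tag{5.4}$$

Adding (5.2) for both copies and (5.3) for the middle step, we obtain
$$\|x_2-z\|^2+2\rho H\left(f_2-f(z)\right)+2(H+h)E+(H^2-h^2)\|g_1\|^2+H^2\|g_2\|^2\le\|x-z\|^2 .$$
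We have $H+h=\rho(H-h)$ and $\rho^2=2\rho+1$. So by (5.4), the last three terms on the left have sum at least $\rho^2H^2\|g_2\|^2$. The proof is completed. □

The next lemma shows that the gradient can move during $S_j$ only if a nearby point has a smaller gradient.

**Lemma 5.2** *Let $H=\rho^j$, and let $z$ minimize $f(\cdot)+\|\cdot-x\|^2/(6H)$. Put $\Delta=\|g(x)\|^2-\|g(z)\|^2$. Then $\Delta\ge0$, and every point $x'$ generated from $x$ by $S_j$ satisfies*
$$\|g(x')-g(x)\|\le10H\sqrt\Delta .$$

*Proof* Put $\bar g=g(z)$, so that $z=x-3H\bar g$, and let $e_0=g(x)-\bar g$. Monotonicity of the gradient gives $e_0^T\bar g\ge0$. Hence $\Delta=2e_0^T\bar g+\|e_0\|^2\ge\|e_0\|^2$.

Let $D(x')=f(x')-f(z)-\bar g^T(x'-z)$. This function is convex and nonnegative, $D(z)=0$, and
$$D(x)\le e_0^T(x-z)\le\delta:=\tfrac32H\Delta .$$
So $0\le D\le\delta$ on the segment $x(s)=x-s\bar g$, $0\le s\le3H$.

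For a point $x'$ reached with total stepsize $s\le H$, put $u=x'-x(s)$ and $e=g(x')-\bar g=\nabla D(x')$. Let $U$ be the largest value of $\|u\|$ in the run. Applying the convexity of $D$ at $x'$ to the points $x(s)$ and $x(s+2H)$, we obtain
$$e^Tu\ge-\delta,\qquad2He^T\bar g\ge-\delta-U\|e\|. \tag{5.5}$$

Consider a sublist $S_i$, with sum $H_i=\rho^i$. Suppose that it starts at total stepsize $s_0$ with deviation $u_0$, and ends with $u$ and $e$. Inequality (5.2) with the comparison point $x(s_0)$ becomes, after expansion,
$$\|u\|^2+H_i^2\left(\|e\|^2+2e^T\bar g\right)\le\|u_0\|^2+2H_i\delta .$$
By (5.5) and $U\|e\|/H\le\frac12\|e\|^2+U^2/(2H^2)$, it follows that
$$\|u\|^2+\tfrac12H_i^2\|e\|^2\le\|u_0\|^2+3H_i\delta+\frac{H_i^2U^2}{2H^2}.$$
If the step $h=H_i/\rho$ follows, the new deviation is $u-he$, and by (5.5)
$$\|u-he\|^2\le\|u\|^2+H_i\delta+\tfrac12H_i^2\|e\|^2 .$$
So $S_i$, with or without this step, increases the squared deviation by at most $4H_i\delta+H_i^2U^2/(2H^2)$.

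By induction on $j$, every initial part of $S_j$ is a concatenation of lists $(S_i,\rho^{i-1})$ with distinct $i\le j$, the last of which may lack its final step. Since $\sum_{i\le j}H_i\le2H$ and $\sum_{i\le j}H_i^2\le\frac43H^2$, we get
$$U^2\le8H\delta+\tfrac23U^2,\qquad\text{that is,}\qquad U\le6H\sqrt\Delta .$$

Finally, (2.1) applied to $D$ gives $\|\nabla D(x(s))\|\le\sqrt{2\delta}\le2H\sqrt\Delta$. Thus $\|e\|\le8H\sqrt\Delta$, and $\|e-e_0\|\le10H\sqrt\Delta$. The proof is completed. □

**Theorem 5.1** *Let $f\in\mathcal F_{\mu,L}$, in any dimension, with $\mu$ and $L$ known. The stepsizes of the gradient method without lower truncation satisfy $0<\alpha_k\le\alpha_k^{BB_1}$ for $k\ge1$, and*
$$f_{k+1}\le f_k-\tfrac13\alpha_k\|g_k\|^2\qquad(k\ge0).$$
*For every $x_0$ and $0<\varepsilon\le1/2$, the method reaches $\|g_k\|\le\varepsilon\|g_0\|$ within*
$$O\left(\kappa^{7/(8-\vartheta)}\log(1/\varepsilon)\right)$$
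*gradient evaluations, with an absolute constant. Here $7/(8-\vartheta)<0.971$.*

*Proof* Unit steps satisfy the decrease condition by (2.1), and stepsizes up to 1 never exceed $\alpha_k^{BB_1}$. For an accepted step in Step 2, the test (5.1) gives
$$\|g_k-g_{k+1}\|\le\frac2{3H}\|g_k\| .$$
Hence $f_k-f_{k+1}\ge\alpha_kg_k^Tg_{k+1}\ge\frac13\alpha_k\|g_k\|^2$. By (2.2) we also have $\alpha_{k+1}^{BB_1}\ge\frac32H\alpha_k$. Every entry of $S_j$ larger than 1 is at most $H$ and follows a unit step, so it does not exceed the long BB stepsize.

Now consider one round, from $x$ to the next return to Step 1 at $x'$.

Suppose first that all the trials are accepted. Put $v=x-x'$. By (5.2) with $z=x$ and strong convexity,
$$\|v\|^2+H^2\|g(x')\|^2\le2Hg(x)^Tv-\frac H\kappa\|v\|^2 .$$
Maximizing over $v$ gives $\|g(x')\|^2\le\|g(x)\|^2/(1+H/\kappa)$. This round uses fewer than $2H^\vartheta$ gradients.

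Suppose next that a trial fails. Lemma 5.2, applied to the discarded point, gives $\Delta>\|g(x)\|^2/(1600H^4)$. Step 3 starts at a point $\widehat x$ with $\|\widehat x-x\|\le\frac54H\|g(x)\|$, so $\|\widehat x-z\|\le5H\|g(x)\|$. We apply (5.2) to the $N$ unit steps and use $f(x')-f(z)\ge g(z)^T(x'-z)$. Completing the square gives
$$\|g(x')\|^2\le\|g(z)\|^2+\frac{\|\widehat x-z\|^2}{N^2}\le\Big(1-\frac1{3200H^4}\Big)\|g(x)\|^2 .$$
This round uses $O(H^3)$ gradients.

In both cases, the number of gradients per unit decrease of $\ln\|g\|$ is $O(\kappa H^{\vartheta-1}+H^7)$. Since $H$ is within a factor $\rho$ of $\kappa^{1/(8-\vartheta)}$, both terms are $O(\kappa^{7/(8-\vartheta)})$. The last round adds $O(H^3)$ gradients. The proof is completed. □

## 6 Conclusion and discussion

Among gradient methods with $c\,\alpha_k^{BB_2}\le\alpha_k\le\alpha_k^{BB_1}$ and a prescribed first stepsize, the worst-case order $\kappa\log(1/\varepsilon)$ on smooth strongly convex functions can be improved when $c=0$ and cannot be improved for any fixed $c>0$. In particular, no dynamic Broyden parameter accelerates the NABB method with its usual parameters. In the worst case every such rule is polynomially slower than the predetermined silver stepsizes.

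Deleting the lower truncation from the NABB formula with $t=0$ is not enough. By Lemma 3.2 of [9], the resulting stepsize is still at least $\frac34\alpha_k^{BB_2}$, so Theorem 4.1 applies with $c=3/4$.

These are worst-case statements with large constants, and they do not conflict with the good practical behaviour of BB-like methods. Several questions remain. We have not tried to minimize the dimension or to enlarge the range $\sigma\le c/100$. Rules that reuse short stepsizes from earlier iterations, such as those of [19], can leave the current BB interval and are not covered. Finally, the best exponent attainable under the sole restriction $\alpha_k\le\alpha_k^{BB_1}$ is unknown, and we do not expect the exponent in Theorem 5.1 to be optimal.
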